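# Sharp Deletion Stability for Subgraph Frequencies of Exchangeable Hyperedge Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph data are often analyzed after nodes of low degree have been dropped. Bhattacharya, Chakraborty and Lunde (2025) showed that, in an exchangeable hyperedge model, rainbow subgraph frequencies keep their limiting distribution if the degree cutoff grows slowly enough. We determine exactly how fast it may grow. With $m$ hyperedges and appearance probabilities decaying like $j^{-\alpha}$, the threshold for a rainbow subgraph of minimum degree $\kappa$ with no isolated edge is $m^{1-\alpha/(2\alpha\kappa-2)}$. For triangles, this raises the known exponent from $1/2-1/\alpha$ to $(3\alpha-2)/(4\alpha-2)$. We then treat every colored subgraph, finding the worst-case effect of deletion up to constant factors under decay and moment conditions of any order. Finally, we show that no estimator based on the filtered data tolerates a larger cutoff.

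## 1 Introduction

Coauthorship, film casts and purchase records are collected one interaction at a time. Exchangeable edge and hyperedge models reflect this by treating interactions as the sampled units (Cai, Campbell and Broderick, 2016; Crane and Dempsey, 2018; Janson, 2018). In such data, the nodes that take part in few interactions are the most likely to go unrecorded, and analysts often discard them to save computation. The sensitivity of network summaries to missing nodes has mostly been examined by simulation (Borgatti, Carley and Krackhardt, 2006; Kossinets, 2006).

Bhattacharya, Chakraborty and Lunde (2025), hereafter BCL, gave a theoretical treatment. They introduced colored subgraph frequencies, in which the color of an edge records the hyperedge that produced it, and studied the removal of all nodes of degree less than $d$. Their Theorem 3.3 concerns rainbow subgraphs, whose edges all have different colors. It shows that removal leaves the central limit theorem unchanged if $d\ll m^{1-\beta}$, for an explicit $\beta$. Their Theorem 3.5 gives sufficient conditions for colored triangles, and they leave general color patterns open. We know of no later improvement of these results.

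Two other lines of work are relevant. The mass of rarely seen symbols is a classical quantity in infinite urn schemes (Gnedin, Hansen and Pitman, 2007; Ben-Hamou, Boucheron and Ohannessian, 2017), and we use a subgraph version of it. Entropy bounds matched by product constructions were used by Friedgut and Kahn (1998) to count copies of a hypergraph, and by Atserias, Grohe and Marx (2013) to bound database joins. Abo Khamis, Nakos, Olteanu and Suciu (2024) extended this method to norms of degree sequences, and Im, Moseley, Ngo, Pruhs and Samadian (2022) described related bounds by linear programs over cuts. Our Lemmas C.1 and C.2 adapt these ideas to weighted copies that contain a rare node.

### 1.1 Our Contributions

We first find the exact threshold for rainbow subgraphs. In every case covered by the theorem of BCL, we replace $\beta$ by a number smaller than $\beta/2$. We also weaken the moment condition, allow slower decay, and include subgraphs with leaves. A single hyperedge distribution shows that our condition on $d$ is necessary.

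Next, we solve the problem for all colored subgraphs. The largest expected loss from filtering has exact order $(d/m)^\rho$, where $\rho$ is given by an optimization over spanning forests. We evaluate $\rho$ in closed form for several families, including all three types of triangle.

Finally, we show that the minimax risk for estimating a subgraph parameter from filtered data has order $m^{-1/2}+(d/m)^\rho$. Hence no bias correction can extend the range of cutoffs for which uniform $\sqrt m$-consistency is possible.

## 2 Problem Setup and Notation

We write $a_m\ll b_m$ if $a_m/b_m\to0$, and $a_m=\Theta(b_m)$ if the ratio is bounded away from $0$ and $\infty$. Logarithms are natural and $[n]=\{1,\dots,n\}$. The letter $C$ denotes a positive constant that may change between appearances and does not depend on $m$, $d$ or $t$.

### 2.1 Exchangeable Hyperedge Models

As in BCL, we condition on the de Finetti measure. Thus $h,h_1,\dots,h_m$ are independent, with a common law $P$ on the finite subsets of $\mathbb N$. Node $j$ has appearance probability $p_j=\mathbb P(j\in h)$ and degree $D_j=\sum_{i=1}^m\mathbb 1\{j\in h_i\}$. The decreasing rearrangement of $(p_j)$ is $(p_{(j)})$. Note that $\sum_jp_j=\mathbb E|h|$.

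### 2.2 Subgraph Frequencies

Let $H$ be a simple graph on a set $V$ of $v$ vertices, none isolated. Its edges are colored by $[r]$, and every color is used. Let $V_c$ be the set of vertices incident to an edge of color $c$, and put
$$\deg(A)=|\{c:V_c\cap A\ne\emptyset\}|,\qquad \deg(u)=\deg(\{u\}),\qquad \kappa=\min_{u\in V}\deg(u).$$
If $H$ is rainbow, then $r$ is its number of edges and $\kappa$ is its minimum degree. A Type $k$ triangle is a triangle with $k$ colors.

The colored subgraph frequency is
$$T=\frac{(m-r)!}{m!}\sum_{i_1,\dots,i_r\text{ distinct}}\ \sum_{\phi}\ \prod_{c=1}^r\mathbb 1\{\phi(V_c)\subseteq h_{i_c}\},\tag{2.1}$$
where $\phi$ runs over the injections $V\to\mathbb N$. The statistic of BCL is $T$ times the constant $r!/|\mathrm{Aut}(H)|$, where automorphisms may permute colors. The mean of $T$ is
$$\theta=\sum_\phi w(\phi),\qquad w(\phi)=\prod_{c=1}^r\mathbb P(\phi(V_c)\subseteq h).$$
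For an integer $d\ge1$, the degree-filtered frequency $T_d$ keeps only those $\phi$ in (2.1) with $D_{\phi(u)}\ge d$ for all $u$. It is nonincreasing in $d$, and $T_d\le T$.

The statistic $T$ is a U-statistic of order $r$. Let $f$ be its symmetrized kernel and let $b=\max_c\sum_{u\in V_c}1/\deg(u)$. Given sets $g_1,\dots,g_r$, the number of $\phi$ with $\phi(V_c)\subseteq g_c$ for all $c$ is at most
$$\prod_u\min_{c:\,u\in V_c}|g_c|\le\prod_c|g_c|^b.$$
Hence $\mathbb Ef^2\le(\mathbb E|h|^{2b})^r$. Under the condition
$$\mathbb E|h|^{2b}<\infty,\tag{2.2}$$
the results of Hoeffding (1948) give
$$\operatorname{Var}T\le\frac rm\,\mathbb Ef^2,\qquad \sqrt m\,(T-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2)\tag{2.3}$$
for some $\sigma^2\ge0$. For rainbow $H$, we have $b\le1$ if $\kappa\ge2$, and $b\le3/2$ if no component of $H$ is a single edge.

## 3 Inference under Degree Filtering

Section 3.1 relates the effect of filtering to a population quantity. Sections 3.2 and 3.3 contain the main results, for rainbow and for general subgraphs. Section 3.4 considers arbitrary estimators. All proofs are in the Supplement.

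### 3.1 The Mass of Rare Subgraphs

The part of $\theta$ that involves a node with appearance probability at most $t$ is
$$B(t)=\sum_{\phi:\ \min_up_{\phi(u)}\le t}w(\phi).$$
Filtering acts on $T$ essentially by subtracting $B(d/m)$.

**Proposition 3.1 (Effect of Filtering).** *Suppose that $\mathbb E|h|<\infty$, that (2.2) holds, and that $\log m\ll d\ll m$. Then, for each fixed $\eta\in(0,1)$,*
$$B\big((1-\eta)d/m\big)-o_P(m^{-1/2})\le T-T_d\le B\big((1+\eta)d/m\big)+o_P(m^{-1/2}).$$
*In particular, suppose that $B(t)\sim at^\rho$ as $t\to0$, with $\rho>1/2$, and that $d\sim\lambda m^{1-1/(2\rho)}$ with $\lambda>0$. Then $\sqrt m\,(T_d-\theta)\xrightarrow{\mathcal L}N(-a\lambda^\rho,\sigma^2)$.*

### 3.2 Rainbow Subgraphs

**Theorem 3.2 (Sharp Deletion Stability for Rainbow Subgraphs).** *Let $H$ be rainbow, with no component that is a single edge. Let $\alpha\ge1$ satisfy $\kappa-1/\alpha>1/2$, and put*
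$$\beta_*=\frac{\alpha}{2(\alpha\kappa-1)}.$$

*(a) Suppose that $p_{(j)}=O(j^{-\alpha})$ and $\mathbb E|h|^2<\infty$. Then, for all $m\ge2r$ and $d\ge1$,*
$$\mathbb E[T-T_d]\le C\,(d/m)^{\kappa-1/\alpha}.$$
*Consequently, if $d\ll m^{1-\beta_*}$, then $\sqrt m\,(T-T_d)\to0$ in $L^1$ and*
$$\sqrt m\,(T_d-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2).$$
*When $\kappa=1$, the last statement also assumes $\mathbb E|h|^3<\infty$.*

*(b) If $\alpha>1$, there is a law $P$ with $|h|=v$ and $p_{(j)}=\Theta(j^{-\alpha})$ under which*
$$\sqrt m\,(T-T_d)\xrightarrow{P}0\quad\text{if and only if}\quad d\ll m^{1-\beta_*}.$$
*Under this law, $\sqrt m\,(T-T_d)\xrightarrow{P}\infty$ whenever $d\gg m^{1-\beta_*}$.*

We compare this with Theorem 3.3 of BCL, which assumes $p_{(j)}\ll j^{-\alpha}$ with $\alpha>2$, and $\mathbb E|h|^{2r}<\infty$. Their exponent is a maximum of several terms, one of which gives $\beta\ge(\alpha+2)/(\alpha\kappa)$. Since $\alpha(2\kappa-1)>2$, it follows that $\beta_*<\beta/2$. For $\kappa=1$ their $\beta$ exceeds one, so our exclusion of single-edge components loses none of their cases.

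For $\alpha>2$, our second moment condition is automatic, because $\mathbb E|h|^2\le(\sum_j\sqrt{p_j})^2$. For $\alpha=1$, the decay condition is automatic, because $p_{(j)}\le\mathbb E|h|/j$. Thus rainbow triangles tolerate every $d\ll\sqrt m$ under a second moment alone. BCL obtain this range under exponential decay.

**Remark 3.1.** Theorem 3.2 also holds for the Type 2 triangle, with $\kappa=1$ and with $\mathbb E|h|^4<\infty$ for the central limit theorem. The proof covers this case. As BCL observe, a bound on $T-T_d$ also controls any random or adversarial removal of nodes of degree less than $d$.

**Remark 3.2.** Proposition 3.4 of BCL asserts that the cutoff $m^{1/2-2/\alpha}$ is sharp for rainbow two-stars when $4<\alpha<8$. Theorem 3.2(a) shows that this is not so. Their argument assigns cardinality $\omega(m^{1+4/\alpha})$ to a set of pairs of nodes with $p_j>1/m$, whereas there are only $O(m^{2/\alpha})$ such pairs.

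### 3.3 General Colored Subgraphs

For other color patterns, the threshold can also depend on the sizes of the hyperedges. For $\alpha,q,L\ge1$, define
$$\mathcal P(\alpha,q,L)=\Big\{P:\ \sum_jp_j^{1/\alpha}\le L,\ \ \mathbb E|h|^q\le L\Big\}.$$
Taking $q=1$ imposes only the decay condition, and taking $\alpha=1$ imposes only the moment condition.

The *incidence graph* of $H$ has elements $V\sqcup[r]$, with $u$ adjacent to $c$ when $u\in V_c$. A *rooted forest* $F$ makes each element either a root or the child of one of its neighbors, in such a way that following parents always leads to a root. Given $x\in[0,\infty)^V$ and $s\in[0,\infty)^r$, each element receives a score:

| Element | Score as a root | Score as a child |
|---|---|---|
| vertex $u$ | $-x_u$ | $-s_c$, where $c$ is its parent |
| color $c$ | $qs_c$ | $\alpha x_u$, where $u$ is its parent |

Let $G_F(x,s)$ be the total score and let $\Psi(x,s)=\max_FG_F(x,s)$. Define
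$$\gamma=\min\{\Psi(x,s):\ x,s\ge0,\ \max_ux_u=1\},\qquad \rho=\gamma/\alpha.\tag{3.1}$$
The forest in which every element is a root gives $\Psi\ge q\sum_cs_c-v$ on this set, so the minimum is attained. It can be computed from $v$ linear programs, one for each choice of a vertex with $x_u=1$. Informally, $x_u$ measures the rarity of the node placed at $u$, and $s_c$ measures the size of the hyperedge of color $c$, both on a logarithmic scale.

**Theorem 3.3 (Sharp Deletion Stability for Colored Subgraphs).** *Let $H$ be any colored subgraph and let $\mathcal P=\mathcal P(\alpha,q,L)$.*

*(a) If $\rho>0$, then for all $2r\le d\le m$,*
$$C^{-1}(d/m)^\rho\le\sup_{P\in\mathcal P}\mathbb E[T-T_d]\le C\,(d/m)^\rho.$$
*If $\rho\le0$, the supremum is at least $C^{-1}$. Therefore, for cutoffs in this range,*
$$\sqrt m\,\sup_{P\in\mathcal P}\mathbb E[T-T_d]\to0\quad\text{if and only if}\quad\rho>\tfrac12\ \text{ and }\ d\ll m^{1-1/(2\rho)}.$$
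*In that case, $\sqrt m\,(T_d-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2)$ for every $P\in\mathcal P$ satisfying (2.2).*

*(b) If $\rho>1/2$, there is a single $P\in\mathcal P$ under which $\sqrt m\,\mathbb E[T-T_d]\to\infty$ whenever $d\gg m^{1-1/(2\rho)}(\log m)^{2\alpha r/\rho}$. If $q\ge2b$, then also $\sqrt m\,(T-T_d)\xrightarrow{P}\infty$ for these cutoffs.*

**Remark 3.3.** Every $P\in\mathcal P$ satisfies the decay condition $p_{(j)}\ll j^{-\alpha}$ used by BCL. Conversely, that condition gives $\sum_jp_j^{1/\alpha'}<\infty$ for all $1\le\alpha'<\alpha$, and $|\gamma(\alpha)-\gamma(\alpha')|\le r|\alpha-\alpha'|$. So, for $\alpha>1$, the critical exponent is also $1-1/(2\rho)$ under their form of the decay condition.

The next result makes the exponent explicit in several cases. It also quantifies the observation of BCL that rainbow subgraphs are the most stable and unicolor subgraphs the least.

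**Proposition 3.4 (Values of the Exponent).**

*(i) If $q\le\alpha$, then $\gamma=\min_{\emptyset\ne A\subseteq V}\{\alpha\deg(A)-|A|\}$.*

*(ii) We always have $\gamma\le\alpha\kappa-1$. Equality holds if $q\ge2$ and $H$ is either a Type 2 triangle or a rainbow subgraph with no single-edge component.*

*(iii) If $q\ge v$, then $\gamma\ge(\alpha\kappa-1)(q-v)/(q-1)$. Equality holds if, in addition, $r=1$ and $q\ge\alpha$.*

**Example 3.1 (Triangles and Two-Stars).** Let $\alpha>2$. The table lists exponents $\tau$ for which filtering at $d\ll m^\tau$ is negligible, provided that $\tau>0$. The last row refers to $\mathcal P(\alpha,q,L)$ with $q\ge\alpha$ and $q>3$.

| Subgraph | Exponent in BCL | Sharp exponent |
|---|---|---|
| Type 3 triangle | $\frac12-\frac1\alpha$ | $\frac{3\alpha-2}{4\alpha-2}$ |
| Rainbow two-star | $\frac12-\frac2\alpha$ | $\frac{\alpha-2}{2\alpha-2}$ |
| Type 2 triangle | $\min\{\frac13-\frac1\alpha,\frac12-\frac2\alpha\}$ | $\frac{\alpha-2}{2\alpha-2}$ |
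| Type 1 triangle | none (a condition on $P$ is assumed) | $1-\frac{\alpha(q-1)}{2(\alpha-1)(q-3)}$ |

For instance, at $\alpha=3$ the range for Type 3 triangles grows from $m^{1/6}$ to $m^{7/10}$.

We outline the proofs of Theorems 3.2 and 3.3. Both reduce to estimates of $B(t)$. For rainbow subgraphs, a node $j$ carries weight $O(p_j^\kappa)$ in total. In general, each rooted forest describes a way to generate a copy of $H$ one element at a time, and Jensen's inequality turns this into an upper bound on $B(t)$. Choosing the best forest is a minimum-cost arborescence problem. Its dual solution specifies a hyperedge law that attains the bound.

### 3.4 A Lower Bound for All Estimators

Suppose that only the filtered hyperedges $h_i\cap\{j:D_j\ge d\}$, $i\in[m]$, are observed. The statistic $T_d$ is obtained by applying (2.1) to them. One might hope to estimate its bias from the nodes that remain. In the worst case, this cannot improve the rate.

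**Theorem 3.5 (Minimax Rate under Filtering).** *Suppose that $\rho>0$ and $q\ge2b$. For all large $m$, and uniformly in $\log m\le d\le m$,*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P(\alpha,q,L)}\mathbb E\,|\hat\theta-\theta(P)|=\Theta\big(m^{-1/2}+(d/m)^\rho\big),$$
*where the infimum is over all functions of the filtered hyperedges. The rate is attained by $T_d$.*

## 4 Discussion

We have found the cutoff at which degree filtering begins to affect a colored subgraph frequency, and shown that it also limits every other estimator. Two finer points remain for general color patterns. Theorem 3.3(a) is exact for the supremum over $P$, but the single law in part (b) loses a logarithmic factor. Also, Remark 3.3 identifies the exponent under $p_{(j)}=O(j^{-\alpha})$, but not the behavior at the endpoint. Neither gap arises in Theorem 3.2. It would also be useful to know which structural assumptions on $P$ allow $B(d/m)$ to be estimated from the retained nodes.

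## References

Abo Khamis, M., Nakos, V., Olteanu, D. and Suciu, D. (2024). Join size bounds using $\ell_p$-norms on degree sequences. *Proc. ACM Manag. Data* 2. arXiv:2306.14075.

Atserias, A., Grohe, M. and Marx, D. (2013). Size bounds and query plans for relational joins. *SIAM J. Comput.* 42, 1737–1767.

Ben-Hamou, A., Boucheron, S. and Ohannessian, M. I. (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli* 23, 249–287.

Bhattacharya, A., Chakraborty, N. and Lunde, R. (2025). Statistical inference for subgraph frequencies of exchangeable hyperedge models. arXiv:2508.13258.

Borgatti, S. P., Carley, K. M. and Krackhardt, D. (2006). On the robustness of centrality measures under conditions of imperfect data. *Social Networks* 28, 124–136.

Cai, D., Campbell, T. and Broderick, T. (2016). Edge-exchangeable graphs and sparsity. *Adv. Neural Inf. Process. Syst.* 29.

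Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113, 1311–1326.

Edmonds, J. (1967). Optimum branchings. *J. Res. Nat. Bur. Standards* 71B, 233–240.

Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in another. *Israel J. Math.* 105, 251–256.

Fulkerson, D. R. (1974). Packing rooted directed cuts in a weighted directed graph. *Math. Programming* 6, 1–13.

Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surveys* 4, 146–171.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Im, S., Moseley, B., Ngo, H. Q., Pruhs, K. and Samadian, A. (2022). Optimizing polymatroid functions. arXiv:2211.08381.

Janson, S. (2018). On edge exchangeable random graphs. *J. Stat. Phys.* 173, 448–484.

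Kossinets, G. (2006). Effects of missing data in social networks. *Social Networks* 28, 247–268.

---

# Supplement

Sections A, B, C and D prove the results of Sections 3.1, 3.2, 3.3 and 3.4, respectively. Since $B(t)=B(1)$ for $t\ge1$, a bound $B(t)\le at^\rho$ with $\rho\ge0$ only needs to be checked for $t\le1$.

## A Proofs for Section 3.1

We begin with a version of Proposition 3.1 for expectations.

**Lemma A.1 (Expected Loss).**

*(i) Suppose that $B(t)\le at^\rho$ for all $t>0$, where $\rho>0$. Then $\mathbb E[T-T_d]\le Ca(d/m)^\rho$ for $m\ge2r$ and $d\ge1$, where $C$ depends only on $v$ and $\rho$.*

*(ii) If $2r\le d\le m$, then $\mathbb E[T-T_d]\ge\frac12B(d/(4m))$.*

*Proof.* By exchangeability,
$$\mathbb E[T-T_d]=\sum_\phi\mathbb P\Big(\phi(V_c)\subseteq h_c\text{ for all }c,\ \ \min_uD_{\phi(u)}<d\Big).$$
Let $D_j'=\sum_{i>r}\mathbb 1\{j\in h_i\}$. These variables are independent of $h_1,\dots,h_r$, and $D_j'\le D_j\le D_j'+r$.

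For (i), put $t=4d/m$. The maps with $\min_up_{\phi(u)}\le t$ contribute at most $B(t)$. Suppose instead that $\min_up_{\phi(u)}\in(2^kt,2^{k+1}t]$ for some $k\ge0$. Then each $D'_{\phi(u)}$ is binomial with mean at least $2^{k+1}d$. Chernoff's bound gives $\mathbb P(D'_{\phi(u)}<d)\le\exp(-2^k/4)$. Hence
$$\mathbb E[T-T_d]\le B(t)+v\sum_{k\ge0}e^{-2^k/4}B(2^{k+1}t)\le Cat^\rho.$$

For (ii), suppose that $p_j\le d/(4m)$. Markov's inequality gives $\mathbb P(D_j'\ge d/2)\le1/2$, and $D_j'<d/2$ implies $D_j<d$. So each $\phi$ counted in $B(d/(4m))$ contributes at least $w(\phi)/2$. ∎

*Proof of Proposition 3.1.* Put $t_\pm=(1\pm\eta)d/m$. Let $U(t)$ be the part of (2.1) with $\min_up_{\phi(u)}\le t$. It is a U-statistic with mean $B(t)$ and kernel $0\le f_t\le f$. Almost surely, $h_1,\dots,h_r$ contain finitely many nodes, each with $p_j>0$. Therefore $f_t\to0$ almost surely as $t\to0$, and $\mathbb Ef_t^2\to0$ by dominated convergence. The variance bound in (2.3), applied to $f_t$, yields
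$$U(t_\pm)=B(t_\pm)+o_P(m^{-1/2}).$$

Let $\mathcal E$ be the event that $D_j<d$ whenever $p_j\le t_-$, and $D_j\ge d$ whenever $p_j>t_+$. On $\mathcal E$ we have $U(t_-)\le T-T_d\le U(t_+)$. It remains to show that $\mathbb P(\mathcal E)\to1$.

By Chernoff's bound, there is $\zeta=\zeta(\eta)>0$ such that the following hold for large $m$. If $p_j>t_+$, then $\mathbb P(D_j<d)\le e^{-\zeta d}$, and there are at most $m\,\mathbb E|h|$ such nodes. If $p_j\le t_-$, then
$$\mathbb P(D_j\ge d)\le\sum_{i=1}^m\mathbb P(j\in h_i,\ D_j\ge d)=mp_j\,\mathbb P\big(\mathrm{Bin}(m-1,p_j)\ge d-1\big)\le mp_je^{-\zeta d}.$$
Thus $\mathbb P(\mathcal E^c)\le2m\,\mathbb E|h|\,e^{-\zeta d}\to0$.

In the setting of the last assertion, $\sqrt m\,B(t_\pm)\to a\lambda^\rho(1\pm\eta)^\rho$. Since $\eta$ is arbitrary, $\sqrt m\,(T-T_d)\xrightarrow{P}a\lambda^\rho$. Now apply (2.3) and Slutsky's lemma. ∎

## B Proofs for Section 3.2

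**Lemma B.1 (Weight Carried by Rare Nodes).** *Let $H$ be a Type 2 triangle, or a rainbow subgraph with no single-edge component. Suppose that $\mu=\max(1,\mathbb E|h|^2)$ is finite. Then*
$$B(t)\le v\mu^r\sum_{j:\,p_j\le t}p_j^\kappa.$$

*Proof.* Put $W_u(j)=\sum_{\phi:\phi(u)=j}w(\phi)$. It suffices to show that $W_u(j)\le\mu^rp_j^\kappa$. Write $p_{kl}=\mathbb P(\{k,l\}\subseteq h)$, so that $\sum_{k,l}p_{kl}=\mathbb E|h|^2$.

For the Type 2 triangle, take $V_1=\{1,2,3\}$ and $V_2=\{1,2\}$. Suppose that $\phi(u)=j$ and that the other two images are $k,l$. One factor of $w(\phi)$ is at most $p_j$ and the other is at most $p_{kl}$. Hence $W_u(j)\le\mu p_j$.

Now let $H$ be rainbow, and let $\ell$ be the number of leaves adjacent to $u$. We drop the requirement that $\phi$ be injective and bound three groups of edges separately.

- Each of the $\deg(u)-\ell$ edges from $u$ to a non-leaf contributes a factor at most $p_j$.
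- Summing over the image of a leaf adjacent to $u$ gives $\sum_kp_{jk}=\mathbb E[|h|\mathbb 1\{j\in h\}]\le(\mu p_j)^{1/2}$.
- Every vertex other than $u$ and these leaves lies on an edge that avoids $u$. Sum the factors of those edges over the images of those vertices. Letting each edge choose its two endpoints separately only enlarges the sum, so it is at most $\mu^{r-\deg(u)}$.

Therefore $W_u(j)\le\mu^rp_j^{\deg(u)-\ell/2}$. If $\ell=0$, the exponent is at least $\kappa$. If $\ell\ge1$, then $\kappa=1$, and $\deg(u)\ge2$ because no component is a single edge. The exponent is then at least $\deg(u)/2\ge1$. ∎

*Proof of Theorem 3.2 and Remark 3.1.* For (a), note that $\alpha\kappa>1$. Splitting the sum at $j=t^{-1/\alpha}$ gives, for $t\le1$,
$$\sum_{j:\,p_j\le t}p_j^\kappa\le\sum_{j\ge1}\min(t,Cj^{-\alpha})^\kappa\le Ct^{\kappa-1/\alpha}.$$
Lemmas B.1 and A.1(i) give the bound on $\mathbb E[T-T_d]$. This bound is $o(m^{-1/2})$ when $d\ll m^{1-\beta_*}$. The stated moment conditions imply (2.2), since $b=2$ for the Type 2 triangle and the rainbow cases were noted in Section 2.2. The central limit theorem follows from (2.3).

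For (b), let $h=\{1,\dots,v-1,\xi\}$, where $\mathbb P(\xi=j)\propto j^{-\alpha}$ for $j\ge v$. Choose $u$ with $\deg(u)=\kappa$. A map that sends $u$ to $j\ge v$ and the other vertices onto $[v-1]$ has weight $p_j^\kappa$. Hence, for small $t$,
$$B(t)\ge\sum_{j\ge v:\,p_j\le t}p_j^\kappa\ge C^{-1}t^{\kappa-1/\alpha}.$$
Fix $\lambda>0$ and let $d'=\lceil\lambda m^{1-\beta_*}\rceil$. Since $0<\beta_*<1$, Proposition 3.1 applies with $\eta=1/2$ and gives
$$\sqrt m\,(T-T_{d'})\ge C^{-1}\lambda^{\kappa-1/\alpha}-o_P(1),$$
where $C$ does not depend on $\lambda$.

If $d\ll m^{1-\beta_*}$ fails, then for some $\lambda$ we have $d\ge d'$ along a subsequence. There $T-T_d\ge T-T_{d'}$, so convergence to zero fails. If $d\gg m^{1-\beta_*}$, the same comparison holds eventually for every $\lambda$, which proves divergence. The "if" direction is part (a). ∎

## C Proofs for Section 3.3

Theorem 3.3 rests on matching upper and lower bounds for $B(t)$.

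**Lemma C.1 (Upper Bound).** *If $\gamma\ge0$ and $P\in\mathcal P(\alpha,q,L)$, then $B(t)\le vL^{v+r}t^\rho$ for all $t>0$.*

*Proof.* Let $t\le1$. A *configuration* is a tuple $\omega=((j_u)_{u\in V},(g_c)_{c\in[r]})$ of nodes and hyperedges such that $P(g_c)>0$ for all $c$, and $j_u\in g_c$ whenever $u\in V_c$. In a configuration, $p_{j_u}>0$ and $|g_c|\ge1$. Put $W(\omega)=\prod_cP(g_c)$. Expanding each factor of $w(\phi)$ over hyperedges gives
$$B(t)\le\sum_{u_0\in V}\ \sum_{\omega:\ p_{j_{u_0}}\le t}W(\omega).$$
Fix $u_0$ and a nonempty finite set $\Omega$ of configurations with $p_{j_{u_0}}\le t$. By monotone convergence, it suffices to prove that $Z=\sum_{\omega\in\Omega}W(\omega)$ is at most $L^{v+r}t^\rho$.

Let $\pi=W/Z$, a probability distribution on $\Omega$, and set
$$x_u=\frac1\alpha\,\mathbb E_\pi\log\frac1{p_{j_u}},\qquad s_c=\mathbb E_\pi\log|g_c|.$$
Then $x,s\ge0$ and $x_{u_0}\ge\alpha^{-1}\log(1/t)$.

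For a rooted forest $F$, let $Q_F(\omega)$ be the product of the following factors, one for each element:

| Element | Factor as a root | Factor as a child |
|---|---|---|
| vertex $u$ | $p_{j_u}^{1/\alpha}/L$ | $\mathbb 1\{j_u\in g_c\}/\lvert g_c\rvert$, where $c$ is its parent |
| color $c$ | $P(g_c)\lvert g_c\rvert^q/L$ | $P(g_c)\mathbb 1\{j_u\in g_c\}/p_{j_u}$, where $u$ is its parent |

With the parent's coordinate held fixed, each factor sums to at most one over the element's own coordinate. For roots, this is the definition of $\mathcal P(\alpha,q,L)$. Summing out childless elements one at a time therefore gives $\sum_{\omega\in\Omega}Q_F(\omega)\le1$.

On $\Omega$, all the indicators equal one. Comparing with the table of scores, we obtain
$$\mathbb E_\pi\log(Q_F/W)=G_F(x,s)-n_F\log L,$$
where $n_F\le v+r$ is the number of roots. By Jensen's inequality,
$$0\ge\log\mathbb E_\pi[Q_F/\pi]\ge\mathbb E_\pi\log(Q_F/\pi)\ge\log Z+G_F(x,s)-(v+r)\log L.$$
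This holds for every $F$, so $\log Z\le(v+r)\log L-\Psi(x,s)$.

The function $\Psi$ is positively homogeneous and $\Psi(0,s)\ge0$. Hence $\Psi(x,s)\ge\gamma\max_ux_u\ge\rho\log(1/t)$, as required. ∎

For the lower bound we use the optimum arborescence theorem (Edmonds, 1967; Fulkerson, 1974), in the following form.

> Consider a finite digraph with nonnegative arc costs, in which every element is reachable from an element $o$. The minimum cost of a spanning arborescence directed away from $o$ equals the maximum of $\sum_Sy_S$. Here $S$ runs over the nonempty sets of elements not containing $o$, the $y_S$ are nonnegative, and for each arc the sum of $y_S$ over the sets that it enters is at most its cost.

An arc *enters* $S$ if its head lies in $S$ and its tail does not. The construction below is a weighted form of the normal relations used by Abo Khamis et al. (2024).

**Lemma C.2 (Lower Bound).** *There is $\varepsilon>0$, depending only on $H$, $\alpha$ and $q$, with the following property. For every $t\in(0,1]$, some finitely supported law $P_t\in\mathcal P(\alpha,q,1)$ satisfies $B(t)\ge\varepsilon^rt^\rho$.*

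*Proof.* **Step 1: the dual solution.** Let $(x,s)$ attain the minimum in (3.1), with $x_{u_0}=1$. Put $M=\max(\alpha,q\max_cs_c)$. Form a digraph on $\{o\}\sqcup V\sqcup[r]$ with the following arcs and costs:

- $o\to u$ with cost $x_u$, for each vertex $u$;
- $o\to c$ with cost $M-qs_c$, for each color $c$;
- $c\to u$ with cost $s_c$, and $u\to c$ with cost $M-\alpha x_u$, whenever $u\in V_c$.

All costs are nonnegative. Spanning arborescences correspond to rooted forests, and the one corresponding to $F$ costs $rM-G_F(x,s)$. So there are $y_S\ge0$, indexed by the nonempty sets $S\subseteq V\sqcup[r]$, with $\sum_Sy_S=rM-\gamma$ and
$$\sum_{S\ni u}y_S\le x_u,\qquad\sum_{S\ni c}y_S\le M-qs_c,\tag{C.1}$$
$$\sum_{S\ni u,\ S\not\ni c}y_S\le s_c,\qquad\sum_{S\ni c,\ S\not\ni u}y_S\le M-\alpha x_u\qquad(u\in V_c).\tag{C.2}$$

**Step 2: the law.** Put $J=t^{-1/\alpha}\ge1$, $n_S=\lceil J^{y_S}\rceil$ and $K=2^{2^{v+r}}$. For any family of sets $S$,
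$$J^{\sum y_S}\le\prod n_S\le KJ^{\sum y_S}.$$
Define $Z_u=\prod_{S\ni u}[n_S]$ and $Z_c=\prod_{S\ni c}[n_S]$. The nodes are the pairs $(u,z')$ with $z'\in Z_u$, labeled by distinct integers. We call $u$ the *type* of such a node. For each color $c$ and each $z\in Z_c$, let
$$g(c,z)=\{(u,z'):\ u\in V_c,\ \ z'_S=z_S\text{ for all }S\supseteq\{u,c\}\}.$$
Choose $\varepsilon$ so that $\varepsilon rK=(vK)^{-\max(\alpha,q)}$. Each label $(c,z)$ places mass $\varepsilon J^{-M}$ on $g(c,z)$, with masses added if two labels give the same set. The remaining mass goes to the empty set.

**Step 3: the constraints.** By (C.1), there are at most $KJ^{x_u}$ nodes of type $u$, and the labels of color $c$ have total mass at most $\varepsilon KJ^{-qs_c}$. In particular, the total mass of all labels is at most $\varepsilon rK\le1$, so $P_t$ is well defined.

By (C.2), we have $|g(c,z)|\le vKJ^{s_c}$. Also by (C.2), a node of type $u\in V_c$ belongs to $g(c,z)$ for at most $KJ^{M-\alpha x_u}$ values of $z$. Its appearance probability is therefore at most $\varepsilon rKJ^{-\alpha x_u}$. It follows that
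$$\sum_jp_j^{1/\alpha}\le vK(\varepsilon rK)^{1/\alpha}\le1,\qquad\mathbb E|h|^q\le\varepsilon rK(vK)^q\le1.$$
Moreover, every node of type $u_0$ has appearance probability at most $J^{-\alpha}=t$.

**Step 4: the count.** Consider tuples $(\phi,z^1,\dots,z^r)$ in which $\phi(u)$ has type $u$ for each $u$, and $z^c\in Z_c$ satisfies $\phi(V_c)\subseteq g(c,z^c)$ for each $c$. Every such $\phi$ is injective and has $p_{\phi(u_0)}\le t$. So $B(t)$ is at least $(\varepsilon J^{-M})^r$ times the number of these tuples.

Each point of $\prod_S[n_S]$ yields such a tuple, by projection onto the sets $Z_u$ and $Z_c$. Distinct points yield distinct tuples, because every $S$ is nonempty. Hence
$$B(t)\ge\varepsilon^rJ^{-rM}J^{\sum_Sy_S}=\varepsilon^rJ^{-\gamma}=\varepsilon^rt^\rho.\qquad∎$$

*Proof of Theorem 3.3.* The upper bound in (a) follows from Lemmas C.1 and A.1(i). For the lower bounds, apply Lemma A.1(ii) to the law $P_t$ with $t=d/(4m)$. The criterion follows from these bounds, and the central limit theorem from (2.3).

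For (b), place the laws $P_{2^{-k}}$, $k\ge1$, on disjoint sets of nodes. Mix them with weights $\lambda_k=(2k^2)^{-\alpha}$, and put the remaining mass on the empty set. Since $\sum_k\lambda_k\le\sum_k\lambda_k^{1/\alpha}<1$, the mixture lies in $\mathcal P(\alpha,q,1)$.

Within the $k$th set of nodes, mixing multiplies each $p_j$ by $\lambda_k$ and each $w(\phi)$ by $\lambda_k^r$. For $t\le1/2$, taking $k=\lceil\log_2(1/t)\rceil$ gives
$$B(t)\ge\lambda_k^r\varepsilon^r2^{-k\rho}\ge C^{-1}t^\rho(\log(1/t))^{-2\alpha r}.$$
Fix $\lambda>0$ and let $d'=\lceil\lambda m^{1-1/(2\rho)}(\log m)^{2\alpha r/\rho}\rceil$. For large $m$ we have $d\ge d'$ and $\sqrt m\,B(d'/(4m))\ge C^{-1}\lambda^\rho$, where $C$ does not depend on $\lambda$.

Now use $T-T_d\ge T-T_{d'}$ and let $\lambda\to\infty$. Lemma A.1(ii) gives divergence in expectation. If $q\ge2b$, then (2.2) holds, and Proposition 3.1 with $\eta=3/4$ gives divergence in probability. ∎

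*Proof of Proposition 3.4.* (i) Let $(x,s)$ be feasible in (3.1). Make every vertex a root, and attach each color $c$ to a vertex of $V_c$ that maximizes $x_u$. With $A_y=\{u:x_u>y\}$, this gives
$$\Psi(x,s)\ge\alpha\sum_c\max_{u\in V_c}x_u-\sum_ux_u=\int_0^1\big(\alpha\deg(A_y)-|A_y|\big)\,dy.$$
Since $A_y\ne\emptyset$ for $y<1$, we see that $\gamma$ is at least the stated minimum.

Conversely, given a nonempty $A$, let $x$ be its indicator and let $s_c=\mathbb 1\{V_c\cap A\ne\emptyset\}$. In any forest, the colors meeting $A$ score at most $\max(q,\alpha)=\alpha$, and the other colors score zero. The vertices of $A$ score $-1$, and the other vertices score at most zero. Hence $\gamma\le\alpha\deg(A)-|A|$.

(ii) Take $s=0$, and let $x$ be the indicator of a vertex $u$ with $\deg(u)=\kappa$. If $u$ is a root, the total score is at most $\alpha\kappa-1$. Otherwise $u$ has at most $\kappa-1$ children, and the score is at most $\alpha(\kappa-1)\le\alpha\kappa-1$. This proves the inequality.

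In the cases where equality is claimed, apply Lemma B.1 to $P_t$, for which $\mathbb E|h|^2\le1$. For all $t\le1$,
$$\varepsilon^rt^\rho\le B(t)\le v\,t^{\kappa-1/\alpha}\sum_jp_j^{1/\alpha}\le v\,t^{\kappa-1/\alpha}.$$
Letting $t\to0$ gives $\rho\ge\kappa-1/\alpha$.

(iii) Let $(x,s)$ be feasible, with $x_u=1$, and put $\bar s=\max_cs_c$. We use two forests.

- In the first, every color is a root and every vertex is a child. Its score is at least $(q-v)\bar s$.
- In the second, $u$ is a root and all colors adjacent to $u$ are its children. The other colors are roots and the other vertices are children. Its score is at least $\alpha\kappa-1-(v-1)\bar s$.

Averaging with weights $(v-1)/(q-1)$ and $(q-v)/(q-1)$ cancels $\bar s$ and proves the inequality.

Finally, suppose that $r=1$ and $q\ge\alpha$. Take $x\equiv1$ and $s_1=(\alpha-1)/(q-1)\le1$, so that every vertex scores at most $-s_1$. If the color is a root, the total score is at most $(q-v)s_1$. Otherwise its parent is a root, and the total score is at most $\alpha-1-(v-1)s_1=(q-v)s_1$. Since $\kappa=1$, equality follows. ∎

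## D Proof for Section 3.4

*Proof of Theorem 3.5.* For $P\in\mathcal P(\alpha,q,L)$, we have $\mathbb Ef^2\le L^r$ because $q\ge2b$. By (2.3) and Theorem 3.3(a),
$$\mathbb E|T_d-\theta|\le(rL^r/m)^{1/2}+C(d/m)^\rho.$$

For the lower bound, we use Le Cam's two-point method. Suppose that two laws have parameters differing by $\Delta$, and that the total variation distance between the corresponding data distributions is at most $1/2$. The two risks of any estimator then sum to at least $\Delta/2$, so one of them is at least $\Delta/4$.

First, put $t=d/(27m)$, let $h\sim P_t$, and let $R=\{j:p_j\le t\}$. The law $P'$ of $h\setminus R$ also belongs to $\mathcal P(\alpha,q,1)$. Passing from $P_t$ to $P'$ sets $w(\phi)$ to zero if $\phi$ meets $R$, and leaves it unchanged otherwise. Hence
$$\theta(P_t)-\theta(P')=B(t)\ge\varepsilon^rt^\rho,$$
where $B$ is computed under $P_t$.

Couple the two samples as $(h_i)$ and $(h_i\setminus R)$. Nodes outside $R$ have the same degrees in both. So the filtered samples coincide unless $D_j\ge d$ for some $j\in R$. Since $\sum_jp_j\le1$ and $d\ge\log m$, this event has probability at most
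$$\sum_{j\in R}\binom mdp_j^d\le\sum_{j\in R}\Big(\frac{3mp_j}d\Big)^d\le\frac{3m}{d}\,9^{-(d-1)}\le\frac{27}m.$$
For $m\ge54$, the minimax risk is therefore at least $C^{-1}(d/m)^\rho$.

Second, let $h=[v]$ with probability $\lambda$, and let $h=\emptyset$ otherwise. This law has $\theta=v!\,\lambda^r$, and it lies in $\mathcal P(\alpha,q,1)$ when $\lambda\le2\lambda_0$, where $\lambda_0=\frac12v^{-\max(\alpha,q)}$. Compare $\lambda=\lambda_0$ with $\lambda=\lambda_0+\zeta m^{-1/2}$ for a small fixed $\zeta>0$.

The Kullback–Leibler divergence of the second sample from the first is at most $\zeta^2/(\lambda_0(1-\lambda_0))$. By Pinsker's inequality, their total variation distance is at most $1/2$ when $\zeta$ is small, and filtering cannot increase it. The parameters differ by at least $C^{-1}m^{-1/2}$. Taking the larger of the two lower bounds completes the proof. ∎
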